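# Two relations turn $k$-hop reasoning into index lookup, and the depth bound follows

Claude

*Autonomous unpublished manuscript*

## Abstract

In implicit $k$-hop reasoning, a model applies $k$ relations to an entity without writing down the intermediate steps. Yao et al. (2025) proved that a causal transformer whose attention ignores the queried entity needs, in the worst case, a number of layers linear in $k$. We give a simpler proof of their theorem, with the same constant, the same range of $k$, and again only two relations. For our relations, the answer to the $i$-th query is the name of the $i$-th relation in the prompt. This one identity replaces the whole combinatorial part of the earlier proof.

## 1 Introduction

Transformers can learn to answer questions such as *Who is the teacher of the instructor of Jennifer?* in one forward pass. Yao et al. (2025) observed that trained models resolve the hops in successive layers, and supported this finding with a lower bound (their Theorem 5.1). If attention is independent of the queried entity, then a model with precision $p$, width $d$ and $H$ heads needs at least $k/(8pdH)$ layers for some set of relations.

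Their proof first compresses the relations in the prompt into a short message. It then shows that many different messages are needed, by selecting a family of relation sequences, counting it, and checking that its members act differently. It is natural to ask: *Can the relations be chosen so that there is nothing to select or count?*

We answer this in two steps.

- First, *can the answers reveal the relation sequence?* We give two relations for which $k$ queries return the sequence itself, one bit per query.
- Second, *what does this require of the model?* One message of at most $8pdHL$ bits, where $L$ is the number of layers, suffices to answer all these queries. It therefore encodes $k$ arbitrary bits.

Together, these give $k\le 8pdHL$. The complete proof takes three paragraphs and uses no outside result.

## 2 Related work

**Depth bounds for composition.** The closest work is the proof of Yao et al. (2025). We keep their idea of cutting the prompt before the entity and sending partial attention sums across the cut, and we replace the rest. Sending a softmax denominator along with a partial sum is familiar from one-layer bounds (Peng et al., 2024). An et al. (2026) restate the theorem of Yao et al. and apply it, but we know of no earlier proof by a different route. Chen et al. (2024) need no assumption on attention, but treat a different composition task.

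**Index lookup.** Recovering a requested bit from a message about a bit string is the classical INDEX problem (Kushilevitz and Nisan, 1997). It has given lower bounds for recurrent models (Bhattamishra et al., 2024), one-layer transformers (Sanford et al., 2024), and multi-layer causal models that compress their prefix (Kozachinskiy et al., 2026). Our two relations are also familiar: they are the transitions of the textbook automaton that tests the letter at a fixed distance from the start of a word. Our contribution is to note that varying its start state embeds INDEX in the $k$-hop task, using exactly the $k+2$ entities that the theorem guarantees.

## 3 Setup

### 3.1 Task description

Let $\mathcal E$ be a finite set of entities and $\mathcal R$ a set of maps $\mathcal E\to\mathcal E$, called relations. Each entity and each relation is one token. A model *solves the $k$-hop task* if, for all $r_1,\dots,r_k\in\mathcal R$ and $e\in\mathcal E$, it maps the prompt

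$$
\underbrace{\text{Who is the } r_k \text{ of the } \dots \text{ of the } r_1 \text{ of}}_{\text{prefix}}\quad
\underbrace{e\ \ \text{?}\ \ \text{Answer}\ \ \text{:}}_{\text{suffix}}
$$

to $r_k(\dots r_1(e)\dots)$. As in Yao et al. (2025), the suffix has four tokens.

### 3.2 Model

**Architecture.** A causal transformer has $L$ layers with $H$ heads each. Every position carries a state of $d$ numbers, initially determined by its token and position. At position $t$, a head outputs

$$
\sum_{j\le t}\alpha_{tj}v_j,\qquad\text{where}\quad
\alpha_{tj}=\frac{\exp(s_{tj})}{Z_t},\qquad
Z_t=\sum_{j\le t}\exp(s_{tj}). \tag{1}
$$

The value $v_j$ has at most $d$ coordinates and is determined by $j$ and the state at $j$. The score $s_{tj}$ is determined by $t$, $j$ and the states there. The next state at $t$ is any function of the current state and the $H$ head outputs at $t$. The answer is read from the final state of the last position.

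**Precision.** All numbers are stored in $p$ bits, with deterministic rounding, and sums are accumulated from left to right. A partial attention sum thus occupies at most $pd$ bits, as it does in the proof of Yao et al.

**Attention.** Attention is *query-independent* if, in every layer and head, the weights $\alpha_{tj}$ stay the same when only $e$ is changed. They may depend on $r_1,\dots,r_k$.

## 4 Two relations suffice to force linear depth

**Theorem 4.1** (Yao et al., 2025; proof in Appendix A.1). *Let $1\le k\le|\mathcal E|-2$. There is a set $\mathcal R$ of two relations such that every causal transformer with query-independent attention that solves the $k$-hop task satisfies*

$$
L\ \ge\ \frac{k}{8pdH}.
$$

The idea is to use the entity as a timer. Both relations, $f_0$ and $f_1$, count down to $2$. There, $f_b$ moves to the entity $b$, which is never left. For example, applying $f_1,f_0,f_1$ in turn gives:

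| Query | After $f_1$ | After $f_0$ | After $f_1$ |
|:-:|:-:|:-:|:-:|
| 2 | **1** | 1 | 1 |
| 3 | 2 | **0** | 0 |
| 4 | 3 | 2 | **1** |

The last column spells out the relation sequence $1,0,1$.

## 5 Conclusion

With two relations and $k+2$ entities, the $k$-hop task contains index lookup on $k$ bits. Under query-independent attention, all $k$ bits must pass from the prefix to the suffix, and each layer passes at most $8pdH$ bits. This accounts for the linear depth bound.

## 6 Limitations

Like the original theorem, our result concerns worst-case relations, finite precision and query-independent attention. We do not expect our relations to help in removing the last assumption, because a small one-layer transformer can perform index lookup when its attention may depend on the index (Bhattamishra et al., 2024).

## References

A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. 2002. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49(4):496–511.

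S. An, H. Jang, M. Kim, C. Lee, Y. Park, and K. Lee. 2026. AgentVidBench: A multi-hop video question answering benchmark for evaluating MLLM agents. arXiv:2609.21386.

S. Bhattamishra, M. Hahn, P. Blunsom, and V. Kanade. 2024. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347.

L. Chen, B. Peng, and H. Wu. 2024. Theoretical limitations of multi-layer transformer. arXiv:2412.02975.

A. Kozachinskiy, V. Opazo, and F. Urrutia. 2026. Indexing: the beginning and the end. arXiv:2607.22361.

E. Kushilevitz and N. Nisan. 1997. *Communication Complexity*. Cambridge University Press.

B. Peng, S. Narayanan, and C. Papadimitriou. 2024. On limitations of the transformer architecture. arXiv:2402.08164.

C. Sanford, D. Hsu, and M. Telgarsky. 2024. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332.

Y. Yao, Y. Du, D. Zhu, M. Hahn, and A. Koller. 2025. Language models can learn implicit multi-hop reasoning, but only if they have lots of training data. In *Proceedings of EMNLP 2025*, pages 9684–9702. arXiv:2505.17923.

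## A Details for the depth bound

### A.1 Proof of the bound

**Theorem 4.1** (restated). *Let $1\le k\le|\mathcal E|-2$. There is a set $\mathcal R$ of two relations such that every causal transformer with query-independent attention that solves the $k$-hop task satisfies $L\ge k/(8pdH)$.*

*Proof.* Name the entities $0,1,\dots,|\mathcal E|-1$, and let $\mathcal R=\{f_0,f_1\}$, where

$$
f_b(x)=\begin{cases}x-1 & \text{if } x>2,\\ b & \text{if } x=2,\\ x & \text{if } x<2.\end{cases}
$$

Given bits $b_1,\dots,b_k$, put $r_j=f_{b_j}$. For $1\le i\le k$, the entity $i+1$ exists because $k\le|\mathcal E|-2$. It reaches $2$ after $i-1$ hops, moves to $b_i$ at hop $i$, and stays there. Hence

$$
r_k(\dots r_1(i+1)\dots)=b_i. \tag{2}
$$

Suppose Alice knows the bits and Bob knows only $k$ and the transformer. Alice runs the model on $r_1,\dots,r_k$ and the entity $0$. For each layer, head and suffix position $t$, she sends Bob the denominator $Z_t$ and the partial sum $S_t=\sum_{j\in\text{prefix}}\alpha_{tj}v_j$. This fits in $4p(d+1)HL$ bits.

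Bob replays her run on the suffix, one layer at a time. The suffix states give him the scores and values within the suffix, and $Z_t$ turns these scores into weights. Adding the weighted values to $S_t$ gives the head outputs (1), and so the next suffix states. He can then repeat the computation for any entity $e$, reusing each $S_t$ and the weights he has just found. This is valid because changing $e$ changes neither the weights (by assumption) nor the prefix values (by causality). By (2), the answers for $e=2,\dots,k+1$ are $b_1,\dots,b_k$. The $2^k$ bit strings therefore produce distinct messages, so

$$
k\ \le\ 4p(d+1)HL\ \le\ 8pdHL. \qquad\blacksquare
$$

### A.2 Discussion

**Comparison with the earlier proof.** Yao et al. (2025) use a cyclic shift $f$ and a map $g$ that sends one entity to a sink. Since $g\circ g=g$, different words of the same length can define the same map. Their proof therefore takes four further steps:

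1. It restricts to words without $gg$.
2. It counts these words by the Fibonacci number $F_{k+2}$.
3. It estimates $F_{k+2}\ge(3/2)^k>2^{k/2}$.
4. It argues that each such word is determined by the map it defines.

Here the first three steps disappear, and the fourth becomes the identity (2).

**Role of the denominator.** The message of Yao et al. contains only the sums $S_t$, and the weights within the suffix are tacitly treated as known to Bob. Under that accounting, we can omit $Z_t$ and the replay for entity $0$, and (2) gives $L\ge k/(4pdH)$, twice their bound. We send $Z_t$ so that the proof also covers weights that depend on $r_1,\dots,r_k$, which their theorem allows.

**Role of the number of relations.** The original statement asks only for some $\mathcal R$, and read literally it has a degenerate proof. Let $n=|\mathcal E|$, let $\mathcal R$ contain all $n^n$ maps, and set $r_2,\dots,r_k$ to the identity. Different choices of $r_1$ need different embeddings, so $2^{pd}\ge n^n\ge 2^k$, and the bound holds for every $L\ge1$. That argument measures the vocabulary and says nothing about depth. The substance of the original proof is that two relations suffice, chosen independently of $k$ and of the model. Our proof retains this.

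**Models that make errors.** Identity (2) also gives a bound for imperfect models, through the standard entropy argument for random access codes (Ambainis et al., 2002). Keep query-independent attention, but suppose only that the model errs with probability at most $\varepsilon\le 1/2$ when the bits and the query $e\in\{2,\dots,k+1\}$ are uniform and independent. Let $M$ be Alice's message. Let $\varepsilon_i$ be Bob's error probability on $b_i$, where he reads any answer other than $1$ as $0$. Write $\mathrm{Ent}$ for entropy and $h$ for the binary entropy function. Subadditivity, Fano's inequality, and the concavity and monotonicity of $h$ (the latter on $[0,1/2]$) give

$$
8pdHL\ \ge\ I(b_1,\dots,b_k;M)\ \ge\ k-\sum_{i=1}^k \mathrm{Ent}(b_i\mid M)\ \ge\ k-\sum_{i=1}^k h(\varepsilon_i)\ \ge\ \bigl(1-h(\varepsilon)\bigr)k.
$$

The bound thus remains linear in $k$ at any fixed accuracy above one half.
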